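# How Large a Batch Does Feature Extrapolation Need? An Exact Analysis of Linear Message Passing with Many Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test batch size required by FATE (Wu, Yang and Yan, 2021), which embeds unseen features by linear message passing on the feature-data graph of a batch. We consider binary classification with Gaussian trained embeddings of signal-to-noise ratio $\rho$ and many weak, unseen categorical features. The depth is arbitrary but fixed, while first the vocabulary size and then the number of new raw features tend to infinity. In this limit we compute exactly the best accuracy over all widths, affine layers and backbone classifiers.

Three sharp laws follow for the batch size, relative to the vocabulary, that a target accuracy requires as $\rho\to0$. With mean pooling it grows like $1/\rho$ if any positive fraction of entries are one-off values, and depth saves only a constant factor. Without one-off values it grows like $(\log(1/\rho))^{1/3}$. With sum pooling it stays bounded. More generally, every non-constant normalization by feature counts destroys the phase transition that sum pooling exhibits.

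## 1 Introduction

A deployed classifier often meets features that were absent from its training data. FATE [1] handles them without retraining. It joins each test instance to its features and runs a graph neural network (GNN) without non-linearity on this bipartite graph. The resulting feature embeddings are summed and passed to a backbone classifier.

The method scales because a batch of $B$ instances with $d$ raw features has only $O(Bd)$ edges. However, that batch is also the only source of information about a new feature. Wu et al. warn that $B$ cannot be too small, but they do not quantify this. One might hope that a deeper GNN, a wider embedding or a stronger backbone compensates for a small batch. This raises a question: *how large must the batch be when all of these are chosen optimally?*

We answer it exactly in a model with independent instances, Gaussian trained embeddings and many weak new features. The answer is governed by an *echo*. Under mean pooling, an instance's own message returns from a feature of count $b$ with weight $1/b$. The total returning weight varies between instances, so a shared linear layer cannot subtract it. The backbone can remove the echo of the instance being classified, but not the echoes of the instances that relayed information to it.

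**Our contributions** hold in the large-vocabulary, many-feature limit at arbitrary fixed depth:

1. We give a formula for the optimal accuracy of the whole architecture class at every depth (Theorem 1).
2. We show that sum pooling amplifies an arbitrarily weak trained signal above the Kesten–Stigum threshold, whereas no non-constant count normalization does so at any fixed relative batch size (Theorem 2).
3. We determine the required batch size, including its leading constant, for mean and sum pooling (Theorem 3).

## 2 Methodology

### 2.1 Test Data

A batch has $B$ independent instances with uniform labels $y_i\in\{\pm1\}$.

**Trained Features.** Each instance has one trained feature, which no other instance in the batch shares. Its embedding is $\mathbf w_i\sim N(\sqrt\rho\,y_i\mathbf e_1,I_H)$. Ignoring the new features therefore gives accuracy $\Phi(\sqrt\rho)$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

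**New Features.** There are $d$ new raw features. Each has its own vocabulary of $R$ values, half with hidden sign $\tau=1$ and half with $\tau=-1$. Given $y_i$, the entries of instance $i$ are independent of each other and of $\mathbf w_i$.

- With probability $\alpha\in[0,1)$, the entry is a *one-off* value that occurs nowhere else in the batch.
- Otherwise it is the vocabulary value $f$ with probability $(1+\theta y_i\tau_f)/R$.

As in [1], every value is a feature node. We write $i\in f$ if instance $i$ has feature $f$, and $b_f$ for the number of such instances.

**Scaling.** Fix $c,\kappa>0$ and set
$$B=\lfloor cR/(1-\alpha)\rfloor,\qquad \theta=(\kappa/d)^{1/4}.$$
We let $R\to\infty$ and then $d\to\infty$. The *load* $c$ is the mean count of a vocabulary value, and it measures the batch size. The Kesten–Stigum threshold of the limiting graph is $(1-\alpha)\kappa c=1$.

### 2.2 Model Class

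Trained features start from their embeddings, and all other nodes start from zero. For $l=1,\dots,L$,
$$
\mathbf s_i^{(l)}=F_l\Big(\mathbf s_i^{(l-1)},\ \frac1{d+1}\sum_{f\ni i}\mathbf w_f^{(l-1)}\Big),\qquad
\mathbf w_f^{(l)}=F'_l\Big(\mathbf w_f^{(l-1)},\ a(b_f)\sum_{i\in f}\mathbf s_i^{(l-1)}\Big),
\tag{1}
$$
where $F_l,F_l'$ are arbitrary affine maps into $\mathbb R^H$. The backbone is any measurable function of $\mathbf z_i=\sum_{f\ni i}\mathbf w_f^{(L)}$.

The *aggregator* $a:\{1,2,\dots\}\to[0,1]$ is positive for some $b\ge2$. Mean pooling, used in the analysis of [1] and in the mean version of GraphSAGE, is $a(b)=1/b$. Sum pooling is $a(b)=1$.

Let $\mathrm{Acc}_L$ be the supremum of $\Pr(\hat y_1=y_1)$ over the width $H$, the affine maps and the backbone. These choices may depend on every parameter of the model, so an upper bound on $\mathrm{Acc}_L$ applies however they are trained.

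## 3 Batch-Size Analysis

Let $b=1$ with probability $\alpha$, and $b=1+\mathrm{Poisson}(c)$ otherwise. Define
$$
\sigma^2=\mathbb E[(b-1)a(b)^2],\qquad
\lambda=\frac{\sqrt\kappa\,\mathbb E[(b-1)a(b)]}{\sigma},\qquad
v=\frac{\operatorname{Var}a(b)}{\sigma^2}.
$$
The parameter $\lambda$ measures the signal in one round of messages, and $v$ is the variance of the echo. By Cauchy–Schwarz, $\lambda^2\le(1-\alpha)\kappa c$.

Let $\mu,\nu$ be the probability measures whose Cauchy transforms $G(z)=\int\frac{d\mu(x)}{z-x}$ and $U(z)=\int\frac{d\nu(x)}{z-x}$ satisfy
$$
G(z)=\mathbb E\frac1{z-V-G(z)},\quad V\sim N(0,v),\qquad U=\frac{G}{1-\lambda G}
\tag{2}
$$
on the upper half-plane $\mathbb C^+$. Thus $\mu$ is the free convolution of $N(0,v)$ with the semicircle law [2, 3]. The measure $\nu$ is the spectral measure at $\mathbf 1$ of the operator $x+\lambda\mathbf 1\mathbf 1^{\top}$ on $L^2(\mu)$. Write $\nu=r\mu+\nu_s$, with $\nu_s$ singular to $\mu$.

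**Theorem 1 (exact accuracy).** *In the model of Section 2, fix $c,\kappa,\rho>0$, $\alpha$, $a$ and $L\ge2$, and put $K=\lfloor L/2\rfloor$. Then*
$$
\lim_{d\to\infty}\lim_{R\to\infty}\mathrm{Acc}_L=\Phi\big(\sqrt{\Lambda_K}\big),\qquad
\Lambda_K=\rho+\lambda^2\sup_{\deg p<K}\frac{\rho\,(\int p\,d\nu)^2}{\int p^2\,d(\mu+\rho\nu)},
$$
*where $p$ ranges over nonzero polynomials. As $K\to\infty$, $\Lambda_K$ increases to*
$$
\Lambda=\rho+\lambda^2\Big(\nu_s(\mathbb R)+\int\frac{\rho r^2}{1+\rho r}\,d\mu\Big).
\tag{3}
$$

As $\rho\to0$, only the singular part in (3) survives. The next result says exactly when it is present.

**Theorem 2 (normalization removes the threshold).** *In the setting of Theorem 1:*

1. *If $a$ is constant, then $\lambda^2=(1-\alpha)\kappa c$, and $\Lambda$ is the unique solution above $\rho$ of*
$$\lambda^2=(1+\Lambda)(1-\rho/\Lambda).$$
*In particular, $\Lambda\to(\lambda^2-1)_+$ as $\rho\to0$.*
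2. *If $a$ is not constant, then $\nu_s=0$ and $r=|1-\lambda G|^{-2}$. With $t=\lambda/\sqrt v$,*
$$
\Lambda\le\rho\big(1+16\lambda^2e^{(t+3)^2}\big).
\tag{4}
$$
*In particular, for every $c$ and $\kappa$, the limiting accuracy tends to $1/2$ as $\rho\to0$, uniformly in $L$.*

Now fix a target accuracy $\Phi(\sqrt q)$ with $q>0$. Let $c^*(\rho)=\inf\{c:\Lambda>q\}$. This is the least load at which some fixed depth exceeds the target in the limit. Let
$$g(\zeta)=-i\int_0^\infty e^{i\zeta s-s^2/2}\,ds,$$
which on $\mathbb C^+$ is the Cauchy transform of $N(0,1)$.

**Theorem 3 (required batch size).** *Fix $\kappa,q,\alpha$ and let $\rho\to0$.*

1. *For mean pooling with $\alpha>0$,*
$$
c^*\sim\frac{q}{(1-\alpha)\kappa\,\Gamma}\cdot\frac1\rho,\qquad
\Gamma=\int\frac{\varphi(x)\,dx}{\big|1-\sqrt{\kappa(1-\alpha)/\alpha}\;g(x)\big|^4}\in[1,\infty).
$$
*If only two layers are allowed, the same law holds with $1$ in place of $\Gamma$.*
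2. *For mean pooling with $\alpha=0$,*
$$c^*\sim\big(\kappa^{-1}\log(1/\rho)\big)^{1/3}.$$
3. *For sum pooling and every $\alpha$,*
$$c^*\to\frac{1+q}{(1-\alpha)\kappa}.$$

With one-off values, all layers beyond the second thus save exactly the factor $\Gamma$, which does not depend on $\rho$. Dropping the division by $b_f$ saves a factor of order $1/\rho$, at the same cost per layer. Part 2 shows that a uniform vocabulary does not remove the problem, because sampling fluctuations of the counts already create a random echo.

*Remark.* As $\rho\to0$, the load of sum pooling is within a factor $1+q$ of that of any rule, linear or not, that sees a fixed-radius neighborhood with anonymous new values. For broadcasting on a finite tree, the squared total variation distance between the two root hypotheses is at most twice the sum of the squared correlations of the observed signs with the root [4]. On the tree of Appendix B.1, condition on the magnitudes of the first coordinates $u_j$ of the embeddings. Then $\operatorname{sign}u_j$ is a leaf attached to $j$ with correlation $\tanh(\sqrt\rho|u_j|)$. Any such rule therefore satisfies
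$$(2\,\mathrm{accuracy}-1)^2\le2\rho(1+\rho)\sum_{k\ge0}((1-\alpha)\kappa c)^k,$$
which vanishes with $\rho$ when $(1-\alpha)\kappa c<1$.

## 4 Connection to Other Lines of Work

**Feature Extrapolation.** The analysis in [1] concerns the gap between training and test risk. We determine the best test accuracy itself, and we do not use that analysis.

**GNNs on Block Models.** The closest accuracy calculation is by Duranthon and Zdeborová [5]. They use the replica method to predict that a deep linear network can come close to Bayes optimality on a dense contextual block model. Their propagation matrix has no random diagonal in the limit. Chen et al. [6] prove exact recovery guarantees for degree-normalized propagation. For sparse graphs, [7] derives the optimal local classifier and [8] studies the value of depth for a statistically derived message-passing rule. Our formula is rigorous and optimizes over all linear filters of a given depth, all widths and all non-linear backbones. This is what yields matching upper and lower bounds on the batch size.

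**Harmful Diagonals.** Florescu and Perkins [9] showed that the diagonal of a Gram matrix can spoil its leading eigenvectors in a bipartite block model, and that deleting it helps. Von Luxburg et al. [10] showed that unnormalized spectral clustering can fail when an eigenvalue lies in the range of the degree function. Non-backtracking methods [11] avoid echoes by design. These works anticipate our mechanism for particular eigenvectors. We quantify how much of the loss remains after optimal polynomial filtering and readout.

**Sum and Mean Pooling.** Sum pooling distinguishes more multisets than mean pooling [12]. Our separation has a different cause: the upper bound on accuracy holds even if the backbone is shown the unlabeled graph within any fixed radius.

**Random Matrices.** Equation (2) combines Pastur's equation [2] with the classical rank-one perturbation formula. Noiry [13] used spectral measures in the spike direction to study outliers. The disappearance of an eigenvalue into continuous spectrum goes back to Friedrichs [14].

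## 5 Conclusion

In our model, mean pooling makes the required batch diverge as the trained features weaken, at a rate that no fixed depth, width or backbone improves. Sum pooling removes the divergence.

The depth may depend on $\rho$ and $c$, but we make no claim for depth growing with $d$ or $R$. The class (1) excludes non-linear layers and the symmetrically normalized GCN with self-loops used in the UCI experiments of [1]. Attaining the accuracy in Theorem 1 uses unbounded width, while the upper bound holds at every width.

## Appendix A: Properties of the Two Measures

We use three facts from [3]: $G$ extends continuously to $\overline{\mathbb C^+}$, it satisfies $|G|\le1$ there, and $\mu$ has density $-\operatorname{Im}G/\pi$. For $v=0$, $\mu$ is the semicircle law, $G+1/G=z$, and [13, Proposition 2] gives
$$
r(x)=\frac1{1+\lambda^2-\lambda x},\qquad \nu_s=(1-\lambda^{-2})_+\,\delta_{\lambda+1/\lambda}.
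\tag{5}
$$

For $v>0$, equation (2) reads
$$
G(z)=v^{-1/2}g(\zeta(z)),\qquad \zeta(z)=\frac{z-G(z)}{\sqrt v}\in\overline{\mathbb C^+},
\tag{6}
$$
so $\lambda G=t\,g(\zeta)$. On $\overline{\mathbb C^+}$ we have $|g|\le\sqrt{\pi/2}$. Integration by parts in $g'(\zeta)=\int_0^\infty se^{i\zeta s-s^2/2}ds$ gives
$$
g'=1-\zeta g,\qquad |g'|\le\frac2{|\zeta|},\qquad g'=-\zeta^{-2}\big(1+O(|\zeta|^{-1})\big)\quad(|\zeta|\to\infty).
\tag{7}
$$

**Lemma 1.** *For $t>0$ and $\zeta\in\overline{\mathbb C^+}$, we have $|1-tg(\zeta)|\ge\frac14e^{-(t+3)^2/2}$.*

*Proof.* If $t\le1/2$, then $t|g|\le\frac12\sqrt{\pi/2}<3/4$. Suppose $t>1/2$ and put $\ell=t+3$.

If $|\zeta|\ge\ell$, then (7) gives $t|g|\le(\ell-3)(\ell+2)/\ell^2\le1-1/\ell$, which suffices.

If $|\zeta|<\ell$ and $\operatorname{Im}\zeta>0$, then $[-\ell,\ell]$ subtends an angle of at least $\pi/2$ at $\zeta$. Hence
$$
|1-tg(\zeta)|\ge t\int_{-\ell}^{\ell}\frac{\operatorname{Im}\zeta}{|\zeta-x|^2}\varphi(x)\,dx\ge\frac\pi4\varphi(\ell)\ge\frac14e^{-\ell^2/2}.
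$$
Real $\zeta$ follow by continuity. ∎

**Lemma 2.** *Let $v>0$, and let $\varphi_v$ be the density of $N(0,v)$. Then $\nu_s=0$ and*
$$
r=|1-\lambda G|^{-2}\le16e^{(t+3)^2},\qquad
\frac{d\mu}{dx}(x)\le\frac43\sup_{|x'-x|\le3}\varphi_v(x').
$$

*Proof.* By Lemma 1, $U$ is bounded and continuous on $\overline{\mathbb C^+}$. Since $\operatorname{Im}U=\operatorname{Im}G/|1-\lambda G|^2$, Stieltjes inversion gives the claims about $\nu$.

Next suppose $\eta=-\operatorname{Im}G(x)>0$, and put $x_1=x-\operatorname{Re}G(x)$. The imaginary part of (2) gives
$$
1=\mathbb E\frac1{(x_1-V)^2+\eta^2}\le\frac14+\frac\pi\eta\sup_{|x'-x_1|\le2}\varphi_v(x').
$$
The density bound follows because $|x_1-x|\le1$. ∎

For every $v\ge0$, both measures therefore have exponential moments. Denote their moments by $\mu_k,\nu_k$. Expanding (2) along the imaginary axis shows that it also holds for the formal series $G=\sum_k\mu_kz^{-k-1}$ and $U=\sum_k\nu_kz^{-k-1}$. It determines their coefficients recursively. In particular, $\nu$ has mean $\lambda$ and variance $1+v$.

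## Appendix B: Proof of Theorem 1

We first reduce the network to polynomial filters on a tree. We then show that their output converges to a Gaussian testing problem.

### B.1 Reduction to a tree

Fix $d$ and explore the graph from an instance $o$. Any other instance takes a given vocabulary value $f$ with probability $(1-\alpha)/R$. Given that it does, its label equals $\tau_f$ with probability $(1+\theta)/2$. As $R\to\infty$, counts become Poisson and collisions in a fixed-radius exploration have vanishing probability.

Labeled neighborhoods of fixed radius therefore converge in total variation to those of the following tree $T$.

- The root has $d$ child features, and every other instance has $d-1$.
- Each feature has $b-1$ child instances, with independent copies of $b$.
- The root label is uniform, and a sign is preserved along each edge independently with probability $(1+\theta)/2$.

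We omit the trained features from $T$, and use $T$ to mean the unlabeled tree. It is independent of $y_o$. The embeddings are generated from the labels in the same way in both models, so the convergence is uniform in $H$ and in the network. It suffices to evaluate the supremum on $T$.

Let $S=\sum_fa(b_f)\mathbf 1_f\mathbf 1_f^\top$, summed over new features, and let $\mathbf W$ have rows $\mathbf w_i$. Summing (1) over the features of each instance gives, up to constant rows,
$$
\mathbf s^{(l)}=\mathbf s^{(l-1)}P_l+\tfrac1{d+1}\mathbf z^{(l-1)}Q_l,\qquad
\mathbf z^{(l)}=\mathbf z^{(l-1)}P_l'+(S+a(1)I)\,\mathbf s^{(l-1)}Q_l',
$$
with $\mathbf s^{(0)}=0$ and $\mathbf z^{(0)}=\mathbf W$. By induction, $\mathbf z_o$ is a function of $T$ and of $(S^k\mathbf W)_o$ for $0\le k\le K$.

Conversely, width $(K+1)n$ suffices to deliver the first $n$ coordinates of all these vectors. Use $K+1$ blocks, each reading those coordinates in the first layer. Block $k$ adopts the aggregated message for $2k$ layers and then keeps its state. Its output is $(d+1)^{-k}((S+a(1)I)^k\mathbf W)_o$.

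### B.2 The message recursion

Put $\beta_f=a(b_f)/(\sigma\sqrt d)$ and $m=\sqrt d\,\mathbb Ea(b)/\sigma$. We may replace $S$ by its affine transform
$$A=\sum_f\beta_f\mathbf 1_f\mathbf 1_f^\top-mI.$$
Let $A_i$ be the same expression on the subtree below instance $i$. For a vector $h$, define the formal series
$$
G_i=\sum_{k\ge0}(A_i^k)_{ii}z^{-k-1},\qquad U_i[h]=\sum_{k\ge0}(A_i^kh)_iz^{-k-1}.
$$
For a feature $f$, let $G_f$ and $U_f[h]$ be the sums of these series over its children. With $f$ ranging over the children of $i$, the centered echo is $V_i=\sum_f\beta_f-m$, and
$$
G_i=\Big(z-V_i-\sum_f\frac{\beta_f^2G_f}{1-\beta_fG_f}\Big)^{-1},
\tag{8}
$$
$$
U_i[h]=G_i\,(h_i+M_i[h]),\qquad M_i[h]=\sum_f\frac{\beta_fU_f[h]}{1-\beta_fG_f}.
\tag{9}
$$

To verify these, let $x=(z-A_i)^{-1}h$ and $X_f=\sum_{j\in f}x_j$. Each child $j$ of $f$ satisfies $x_j=U_j[h]+G_j\beta_fX_f$. Thus $X_f=(x_i+U_f[h])/(1-\beta_fG_f)$. Substituting into $(z+m)x_i-\sum_f\beta_fX_f=h_i$ gives both identities.

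Write the first column of $\mathbf W$ as $u=\sqrt\rho\,y+\xi$. "Coefficient $k$" means the coefficient of $z^{-k-1}$, and a second subscript $k$ denotes it. Call a series *bounded* if each coefficient is bounded in every $L^p$, $p<\infty$, uniformly in $d$. Limits and error terms are understood in the same sense.

**Lemma 3.** *For root and non-root instances, $G_i$, $U_i[y]$ and $U_i[\xi]$ are bounded. As $d\to\infty$,*
$$
\mathbb E\big[M_i[y]\mid T,y_i\big]-y_i\lambda U\to0,
$$
$$
\mathbb E\,U_{i,k}[y]U_{i,l}[y]\to\nu_{k+l},\qquad \mathbb E\,U_{i,k}[\xi]U_{i,l}[\xi]\to\mu_{k+l}.
$$

*Proof.* We use two facts repeatedly. Summing over the children of a feature preserves boundedness, because $b$ has all moments. Also, an average of $d$ or $d-1$ i.i.d. bounded series is within $O(d^{-1/2})$ of its mean, by the Marcinkiewicz–Zygmund inequality.

*Diagonal terms.* The variable $V_i$ converges to $N(0,v)$ with all moments. Coefficient $k$ of $G_i$ involves only lower coefficients of the children's series, so we induct on $k$. At those lower orders, the sum in (8) equals
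$$\frac1{\sigma^2d}\sum_fa(b_f)^2G_f+O(d^{-1/2})=\mathbb EG_j+O(d^{-1/2}),$$
where $j$ is a non-root instance. Hence $G_i$ is bounded, and the limit of $\mathbb EG_i$ obeys the recursion (2). Thus $\mathbb EG_i\to G$.

*Means.* Put $\bar U_j=\mathbb E[y_jU_j[y]\mid T]$. For a grandchild $j$ of $i$, the Markov property gives $\mathbb E[U_j[y]\mid T,y_i]=\theta^2y_i\bar U_j$. Induct again on the coefficient. Since $\theta^2=\sqrt{\kappa/d}$,
$$
y_i\,\mathbb E\big[M_i[y]\mid T,y_i\big]
=\frac{\sqrt\kappa}{\sigma d}\sum_fa(b_f)\sum_{j\text{ child of }f}\bar U_j+O(d^{-1/2})
=\lambda\,\mathbb E\bar U_j+O(d^{-1/2}).
$$
The conditional mean of $M_i[\xi]$ is zero. Given $y_i$, each of $M_i[y]$ and $M_i[\xi]$ is a sum of i.i.d. terms of size $O(d^{-1/2})$ with bounded total mean. Both are therefore bounded at this order, and (9) bounds the next coefficients of $U_i[y]$ and $U_i[\xi]$. Equation (9) also shows that $\mathbb E\bar U_i$ converges to the solution of $\bar U=G(1+\lambda\bar U)$, which is $U$.

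*Second moments.* The labeled tree is a local limit of finite graphs rooted at a uniform instance. It therefore satisfies the mass transport principle [15]:
$$\mathbb E\sum_jF(o,j)=\mathbb E\sum_jF(j,o)$$
for absolutely integrable invariant $F$. Taking $F(o,j)=(A^k)_{oj}h_j(A^lh)_o$ gives
$$\mathbb E[(A^kh)_o(A^lh)_o]=\mathbb E[h_o(A^{k+l}h)_o].$$
The right side tends to $\nu_{k+l}$ for $h=y$ and to $\mu_{k+l}$ for $h=\xi$.

A non-root subtree has the law of $T$ with one root feature removed. By (8) and (9), this removal changes each coefficient by $O(d^{-1/2})$. ∎

### B.3 The limiting testing problem

Let $\mathbf M[h]\in\mathbb R^K$ consist of coefficients $0,\dots,K-1$ of $M_o[h]$. Put $\mathbf n=(\nu_k)_{k<K}$, $C_\mu=(\mu_{k+l})_{k,l<K}$ and $C_\nu=(\nu_{k+l})_{k,l<K}$. Since $\mu$ has a density, $C_\mu$ is positive definite.

By (9), $\mathbf M[y]=d^{-1/2}\sum_fY_f$, where $Y_f$ is the coefficient vector of $a(b_f)U_f[y]/\sigma$ up to $O(d^{-1/2})$. Given $(T,y_o)$, the $Y_f$ are independent. Their conditional covariances are i.i.d. bounded functions of the subtrees.

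Each $Y_f$ has conditional mean $O(\theta^2)$, and cross moments between distinct children of $f$ are $O(\theta^2)$. Lemma 3 and the law of large numbers therefore show that the conditional covariance of $\mathbf M[y]$ tends to $C_\nu$ in probability. Its conditional mean tends to $y_o\lambda\mathbf n$.

Moreover, $\mathbb E\sum_f\|d^{-1/2}Y_f\|^4=O(1/d)$. By Lyapunov's theorem, the conditional law of $\mathbf M[y]$ converges weakly, in probability, to $N(y_o\lambda\mathbf n,C_\nu)$.

Given $T$, the vector $\mathbf M[\xi]$ is exactly centered Gaussian and is independent of the labels and of $\xi_o$. The same calculation shows that its covariance tends to $C_\mu$. Convolution with a nondegenerate Gaussian turns weak convergence into total variation convergence, by Scheffé's lemma. Thus the law of $(u_o,\mathbf M[u])$ given $(T,y_o)$ converges in total variation, in probability, to
$$
N(y_o\sqrt\rho,1)\otimes N\big(y_o\sqrt\rho\,\lambda\mathbf n,\ C_\mu+\rho C_\nu\big).
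$$
A fixed linear rule is optimal for this problem. Its accuracy is $\Phi(\sqrt{\Lambda_K})$, because
$$\rho+\rho\lambda^2\mathbf n^\top(C_\mu+\rho C_\nu)^{-1}\mathbf n=\Lambda_K.$$

**Upper bound.** By B.1 and (9), the backbone input is a function of $(T,u_o,\mathbf M[u])$ and the other columns of $\mathbf W$. Those columns are independent noise. The Bayes accuracy from $(T,u_o,\mathbf M[u])$ therefore bounds all networks simultaneously, and it tends to $\Phi(\sqrt{\Lambda_K})$.

**Attainment.** Use the block network of B.1, and let $\xi^2,\dots,\xi^n$ be the noise columns it reads. As in the diagonal estimator of [16],
$$\frac1{n-1}\sum_{j=2}^n\xi_o^j(A^k\xi^j)_o\to(A^k)_{oo}\quad\text{almost surely as }n\to\infty.$$
Since $u_o+M_o[u]=U_o[u]/G_o$, the pair $(u_o,\mathbf M[u])$ is a polynomial in the first $K+1$ coefficients of $U_o[u]$ and $G_o$. For each $d$, the backbone can thus estimate this pair consistently and apply the linear rule. The rule's score has no atom at zero, since it contains $\xi_o$. Letting $n\to\infty$ and then $d\to\infty$ gives the matching accuracy.

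**Large depth.** The measure $\mu+\rho\nu$ has exponential moments, so polynomials are dense in its $L^2$ space. The supremum in Theorem 1 therefore increases to $\rho\int\frac{d\nu}{d(\mu+\rho\nu)}\,d\nu$, which gives (3). ∎

## Appendix C: Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Since $b$ has full support, $v>0$ exactly when $a$ is not constant. In that case, Lemma 2 and (3) give part 2, because $\int r^2d\mu\le\sup r$.

If $a$ is constant, put $z_0=(1+\rho+\lambda^2)/\lambda$ and $\gamma=G(z_0)$. By (3) and (5),
$$
\Lambda=\rho+\lambda^2\int\frac{\rho\,d\nu(x)}{1+\rho+\lambda^2-\lambda x}=\rho+\rho\lambda U(z_0)=\frac\rho{1-\lambda\gamma}.
$$
The identity $\gamma+1/\gamma=z_0$ says that $(1-\lambda\gamma)(\lambda/\gamma-1)=\rho$. Hence $\Lambda=\lambda/\gamma-1$. Eliminating $\gamma$ gives $\lambda^2=(1+\Lambda)(1-\rho/\Lambda)$, whose right side is strictly increasing for $\Lambda\ge\rho$. Solving this quadratic gives the limit as $\rho\to0$. ∎

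### C.2 Proof of Theorem 3

**Sum pooling.** For $\rho<q$, Theorem 2 gives $(1-\alpha)\kappa c^*=(1+q)(1-\rho/q)$. This proves part 3.

**Parameters of mean pooling.** Here
$$t^2=\frac{\kappa(1-\mathbb E[1/b])^2}{\operatorname{Var}(1/b)}.$$
This is continuous in $c$ and tends to zero as $c\to0$. By (4), $\Lambda=O(\rho)$ uniformly over bounded loads, so only $c\to\infty$ matters.

For $N\sim\mathrm{Poisson}(c)$, we have $\mathbb E[((N+1)\cdots(N+k))^{-1}]=c^{-k}\Pr(N\ge k)$. Combining this with
$$\frac1{n^2}=\frac1{n(n+1)}+\frac1{n(n+1)(n+2)}+\frac2{n^2(n+1)(n+2)}$$
gives $\mathbb E(N+1)^{-1}=(1-e^{-c})/c$ and $\mathbb E(N+1)^{-2}=c^{-2}+c^{-3}+O(c^{-4})$. Consequently, as $c\to\infty$,
$$
\lambda^2\sim(1-\alpha)\kappa c,\qquad
\begin{cases}
v\sim\alpha c,\quad t^2\to t_\alpha^2:=\kappa(1-\alpha)/\alpha, & \alpha>0,\\
v\sim c^{-2},\quad t^2\sim\kappa c^3, & \alpha=0.
\end{cases}
\tag{10}
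$$

**Mean pooling with $\alpha>0$.** Rescale $\mu$ by $v^{-1/2}$. Since $|G|\le1$, we have $\zeta(\sqrt v\,x)\to x$. By (6), the rescaled density converges pointwise to $\varphi$, and hence in $L^1$. By Lemma 1, $r(\sqrt v\,x)$ converges boundedly to $|1-t_\alpha g(x)|^{-2}$. Thus, as $c\to\infty$ and $\rho\to0$ jointly,
$$
\int\frac{r^2}{1+\rho r}\,d\mu\to\Gamma,\qquad \Lambda=\rho+(1+o(1))(1-\alpha)\kappa\Gamma\rho c.
$$
This gives the law for $c^*$. Lemma 1 shows that $\Gamma$ is finite, and $\Gamma\ge1$ because $\int r\,d\mu=1$. For two layers, $\Lambda_1=\rho+\lambda^2\rho/(1+\rho)$, which completes part 1.

**Mean pooling with $\alpha=0$: lower bound on $c^*$.** Fix $\varepsilon\in(0,1)$. Uniformly over loads with $\kappa c^3\le(1-\varepsilon)\log(1/\rho)$, (4) and (10) give $\Lambda\le\rho^{\varepsilon-o(1)}\to0$. None of these loads reaches the target.

**Mean pooling with $\alpha=0$: upper bound on $c^*$.** Take $\kappa c^3=(1+\varepsilon)\log(1/\rho)$. Then $\lambda\to\infty$, and
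$$\Lambda=\rho+\lambda^2\Big(1-\int\frac{d\nu}{1+\rho r}\Big).$$
It suffices to show that the integral tends to zero.

Let $I=[\lambda-\sqrt\lambda,\lambda+\sqrt\lambda]$. Chebyshev's inequality gives $\nu(I^c)\le(1+v)/\lambda\to0$. By Lemma 2, the density of $\mu$ on $I$ is at most
$$\Delta=\tfrac43\varphi_v(\lambda-\sqrt\lambda-3)=e^{-(1+o(1))t^2/2}=\rho^{(1+\varepsilon)/2+o(1)}.$$

For $x\in I$, the point $x-G(x)$ lies in the convex set $\{\omega\in\overline{\mathbb C^+}:|\omega-\lambda|\le\sqrt\lambda+1\}$. By (7), the derivative of $\omega\mapsto v^{-1/2}g(\omega/\sqrt v)$ equals $-\lambda^{-2}(1+o(1))$ uniformly on this set. For $x,x'\in I$, (6) then gives
$$G(x)-G(x')=-\lambda^{-2}(1+o(1))\big(x-x'-G(x)+G(x')\big).$$
For small $\rho$, it follows that $|G(x)-G(x')|\ge|x-x'|/(2\lambda^2)$.

Let $x_0$ minimize $|1-\lambda G|$ on $I$. The triangle inequality gives $|1-\lambda G(x)|\ge|x-x_0|/(4\lambda)$ on $I$. Therefore
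$$
\int_I\frac{d\nu}{1+\rho r}=\int_I\frac{d\mu}{|1-\lambda G|^2+\rho}
\le\Delta\int_{\mathbb R}\frac{dx}{x^2/(16\lambda^2)+\rho}
=\frac{4\pi\lambda\Delta}{\sqrt\rho}=\rho^{\varepsilon/2+o(1)}\to0.
$$
Hence $\Lambda\to\infty$ at this load. Since $\varepsilon$ was arbitrary, part 2 follows. ∎
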